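\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Rare-Event Simulation
for Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Blanchet, Li and Nakayama showed that conditional Monte Carlo in
polar coordinates is asymptotically optimal for estimating the failure
probability of a distribution network with Gaussian demands. We prove this in a
few lines. The failure event is a union of half-spaces, so its distance from
the mean yields both a normal tail below the failure probability and a radial
tail above the estimator. H\"older's inequality compares the two tails. The
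resulting bound holds for every supply and every threshold, with a constant
that does not depend on the links of the network or on the Gaussian parameters.
We also prove the two radial inequalities in their theorem, with a common
radius, together with their large deviations and importance sampling theorems.
\end{abstract}

\noindent\textit{Key words:} distribution network; rare event simulation;
conditional Monte Carlo; importance sampling; H\"older's inequality

\section{Introduction}

Suppose that each of $d$ nodes holds a fixed supply of some good and faces a
random demand for it. Whatever a node cannot serve is passed to its neighbors
in prescribed shares, and they may have to pass it on again. The least total
amount that must be passed is the value of a linear program (LP). The network
fails if this value exceeds a threshold, or if the LP has no feasible point.

Blanchet, Li and Nakayama \cite{bln} studied this model with Gaussian demands,
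supplies of order $n^\beta$ and thresholds $k_n=o(n^\beta)$. They found the
decay rate of the failure probability (their Theorem~4), and established the
asymptotic optimality of an importance sampling (IS) estimator (their
Theorem~5) and of a conditional Monte Carlo (CMC) estimator (their Theorem~6).
The last result has by far the longest proof and is our main subject. That
proof lists the extreme points of the dual LP, studies the failure radius as a
function of the direction, and selects a best limiting direction by
compactness. It then shows that the active constraint stabilizes, derives a
local Lipschitz bound, and estimates the measure of a shrinking spherical cap.
None of these steps is needed here. Our contributions are the following.

1) We prove the optimality of CMC from two elementary inclusions and H\"older's
inequality (Theorem~\ref{thm:cmc}(a)). The whole argument is displays
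(\ref{union})--(\ref{holder}). It uses no large deviations estimate, no limit
in $n$ and no growth condition on $k_n$.

2) We obtain the upper and lower radial bounds of \cite[Theorem~6]{bln} from
the same two inclusions (Theorem~\ref{thm:cmc}(b) and (c)). We also clarify the
$O(1)$ term in the lower bound when $k_n$ is unbounded.

3) For completeness, we prove the decay rate and the optimality of IS
(Theorems~\ref{thm:ld} and~\ref{thm:is}). These two proofs are condensed forms
of the arguments in \cite{bln}.

Several ingredients come from earlier work. The model and the CMC estimator
appeared in \cite{wsc}. The distance from the mean to the failure set in
standardized coordinates is the reliability index of Hasofer and Lind
\cite{hl}. For a convex safe set, it is classical in structural reliability
that the failure probability lies between the normal tail and the chi tail at
this distance; see \cite{mkl} for that theory. Henrion, Stadler and Wechsung
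\cite[Lemma~3.2]{hsw} bound the variance of the polar estimator through the
same chi tail, and deduce that it is negligible compared with the variance of
naive simulation. We therefore claim no novelty for the two bounds in
(\ref{two}). What we add is that H\"older's inequality turns them directly into
asymptotic optimality.

Ahn and Kim \cite{ak} prove asymptotic efficiency of a directional CMC method
for unions of half-spaces under elliptical laws. (We rely here on their
abstract and on the account in \cite[Section~4]{omc}.) The IS measure is the
mixture used in \cite{abl}. Owen, Maximov and Chertkov \cite{omc} trace its
history and give the second-moment bound that we rederive in
Appendix~\ref{app:is}. Other IS schemes for values of random LPs are developed
in \cite{az,dm}. All theorem numbers and comments concerning \cite{bln} refer
to its arXiv version.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:lp} records
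what we need about the LP. Section~\ref{sec:asym} gives the decay rate, and
Section~\ref{sec:alg} treats the two estimators. An example follows in
Section~\ref{sec:ex}, and two consequences in Section~\ref{sec:final}. The
theorems are proved in the appendices, without using any result of \cite{bln}.

\section{Model Description}\label{sec:model}

Let $A=(a_{ij})$ be a nonnegative $d\times d$ matrix with zero diagonal and
unit row sums. Node $i$ sends the share $a_{ij}$ of its excess demand to node
$j$. For a rarity parameter $n>0$, the supply vector is
$\bs s_n=n^\beta\bs\gamma$, where $\beta>0$ and all $\gamma_i>0$. The demand
vector is
\[
\bs D=\bs\mu+W\bs z,\qquad \bs z\sim N(\bs 0,I),
\]
where $\Sigma=WW'$ is positive definite and a prime marks the transpose. We
write $\bs e_i$ for the $i$th unit vector, $\bs 1$ for the vector of ones, and
$\sigma_i=\|W'\bs e_i\|$ for the standard deviation of $D_i$.

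The primal LP minimizes $\bs 1'\bs x$ subject to $\bs x\ge\bs 0$ and
$(I-A')\bs x\ge\bs D-\bs s_n$. As in \cite{bln}, the results are stated for the
value of its dual,
\[
L_n(\bs D)=\sup_{\bs y\in\Omega}\bs y'(\bs D-\bs s_n)\in[0,\infty],
\qquad
\Omega=\{\bs y\ge\bs 0:(I-A)\bs y\le\bs 1\}.
\]
The value $\infty$ corresponds to an infeasible primal. Given a threshold
$k_n\ge0$, the failure probability is
\[
\alpha_n=P\{L_n(\bs D)>k_n\}.
\]
In \cite{bln} the network is also assumed irreducible, with mean demands at
most the supplies. We use neither assumption.

\section{Properties of the Dual Linear Program}\label{sec:lp}

The set $\Omega$ contains each $\bs e_i$, because
$(I-A)\bs e_i\le\bs e_i\le\bs 1$, and it lies in the nonnegative orthant. These
two facts give, respectively, the inclusions
\begin{equation}\label{sandwich}
\{\max_i(D_i-s_{n,i})>k_n\}\subseteq\{L_n(\bs D)>k_n\}
\subseteq\{\max_i(D_i-s_{n,i})>0\},
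\end{equation}
which were observed in \cite[Appendix~C]{bln}. Since $(I-A)\bs 1=\bs 0$, the
set $\Omega$ also contains $t\bs 1$ for all $t\ge0$. Hence
\begin{equation}\label{positive}
\alpha_n\ge P\{\bs 1'\bs D>n^\beta\bs 1'\bs\gamma\}>0.
\end{equation}

\section{Asymptotic Behavior}\label{sec:asym}

Define
\begin{equation}\label{defs}
s^*=\min_i\frac{\gamma_i}{\sigma_i},\qquad
b_n=\min_i\frac{s_{n,i}-\mu_i}{\sigma_i}=n^\beta s^*+O(1),\qquad
U_n=\sum_{i=1}^dP\{D_i>s_{n,i}\},
\end{equation}
and let $\sigma_{\min}=\min_i\sigma_i$. Let $\varphi$ be the standard normal
density and $\tail(r)=\int_r^\infty\varphi(x)\,dx$. For each fixed $m\ge0$,
l'H\^opital's rule gives
\begin{equation}\label{mills}
\int_r^\infty x^m\varphi(x)\,dx\sim r^{m-1}\varphi(r),\qquad r\to\infty.
\end{equation}

\begin{theorem}\label{thm:ld}
If $k_n=o(n^\beta)$, then
\[
\lim_{n\to\infty}\frac{\log\alpha_n}{n^{2\beta}}
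=\lim_{n\to\infty}\frac{\log P\{\max_i(D_i-s_{n,i})>k_n\}}{n^{2\beta}}
=\lim_{n\to\infty}\frac{\log U_n}{n^{2\beta}}
=-\frac{(s^*)^2}{2}.
\]
\end{theorem}

This contains \cite[Theorem~4]{bln}. The proof, in Appendix~\ref{app:ld},
places all three quantities between two normal tails with the same exponent.

\section{Efficient Algorithms: Importance Sampling and Conditional Monte Carlo}
\label{sec:alg}

\subsection{Asymptotic Optimality}

We use the efficiency criterion of \cite[Definition~2]{bln}.

\begin{definition}
Estimators $X_n$ with $E[X_n]=\alpha_n$ are asymptotically optimal if, for
every $\epsilon>0$,
\[
\sup_{n>0}\frac{E[X_n^2]}{\alpha_n^{2-\epsilon}}<\infty.
\]
\end{definition}

Because $\alpha_n\le1$, it is enough to treat $0<\epsilon<1$. When
$\alpha_n\to0$, the criterion and the inequality $E[X_n^2]\ge\alpha_n^2$ imply
$\log E[X_n^2]/(2\log\alpha_n)\to1$.

\subsection{Importance Sampling}

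Let $Q$ be the law obtained by choosing node $i$ with probability
$P\{D_i>s_{n,i}\}/U_n$ and then drawing $\bs D$ conditionally on
$D_i>s_{n,i}$. Let $M_n$ be the number of nodes $j$ with $D_j>s_{n,j}$.

\begin{theorem}\label{thm:is}
If $k_n=o(n^\beta)$, then
\[
Z_n=\frac{U_n}{M_n}\,I\{L_n(\bs D)>k_n\},
\]
sampled under $Q$, is an asymptotically optimal estimator of $\alpha_n$.
\end{theorem}

This is \cite[Theorem~5]{bln}. It holds because $Z_n\le U_n$, and $U_n$ decays
at the same exponential rate as $\alpha_n$. See Appendix~\ref{app:is}.

\subsection{Conditional Monte Carlo}

Write $\bs z=R\bs\Psi$ with $R=\|\bs z\|$. The direction $\bs\Psi$ is uniform
on the unit sphere and independent of $R$. The radius $R$ has the chi density
\begin{equation}\label{chi}
\kappa\,x^{d-1}\varphi(x),\qquad x>0,
\end{equation}
where the normalizing constant $\kappa$ depends only on $d$. For a unit vector
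$\bs\psi$, put
\[
T_n(\bs\psi)=P\{L_n(\bs\mu+RW\bs\psi)>k_n\}.
\]
The CMC estimator is $T_n(\bs\Psi)$. By independence it equals
$P\{L_n(\bs D)>k_n\mid\bs\Psi\}$, so its mean is $\alpha_n$.

\begin{theorem}\label{thm:cmc}
\leavevmode
\begin{description}
\item[(a)] For $0<\epsilon<1$ there is a constant $C$, depending only on $d$
and $\epsilon$, such that
\[
E[T_n^2(\bs\Psi)]\le C\alpha_n^{2-\epsilon}
\qquad\text{for all $n>0$ and all $k_n\ge0$.}
\]
In particular, $T_n(\bs\Psi)$ is asymptotically optimal.

\item[(b)] If $k_n=o(n^\beta)$, there are $c>0$ and $\eta_n=O(1+k_n)$ such
that, for all large $n$,
\begin{equation}\label{sharp}
\sup_{\|\bs\psi\|=1}T_n(\bs\psi)\le P\{R>n^\beta s^*+\eta_n\},\qquad
\alpha_n\ge c\,P\{R>n^\beta s^*+\eta_n\}\,n^{-(d-1)\beta}.
\end{equation}

\item[(c)] If $k_n=o(n^\beta)$, there are $c,s>0$ and
$\tilde\eta_n=O(n^\beta)$ such that, for all large $n$,
\begin{equation}\label{printed}
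\sup_{\|\bs\psi\|=1}T_n(\bs\psi)\le P\{R>n^\beta s+\tilde\eta_n\},\qquad
\alpha_n\ge c\,P\{R>n^\beta s+O(1)\}\,n^{-(d-1)\beta}.
\end{equation}
Any $s>s^*$ may be used, and so may $s=s^*$ if $k_n=O(1)$.
\end{description}
\end{theorem}

Parts (a) and (c) contain every assertion of \cite[Theorem~6]{bln}. Part (b) is
the more precise form of (c). Section~\ref{sec:ex} shows that $s=s^*$ cannot be
allowed in (c) for general $k_n=o(n^\beta)$.

The proof rests on the distance $r_n$ from the origin to the failure set in the
$\bs z$ coordinates. Failure requires $R>r_n$, whatever the direction. In the
other direction, the failure set contains half-spaces at distances arbitrarily
close to $r_n$. By (\ref{chi}), the radial density and the normal density
differ only by a polynomial weight, which H\"older's inequality removes. The
complete argument is in Appendix~\ref{app:cmc}.

\section{An Example with a Growing Threshold}\label{sec:ex}

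This example only explains the wording of Theorem~\ref{thm:cmc}(c); the proofs
do not use it. Take $d=2$, $a_{12}=a_{21}=1$, $W=I$,
$\bs\mu=\bs\gamma=\bs 1$ and $\beta=1$, so that $s^*=1$. Let $k_n\to\infty$
with $k_n=o(n)$. Every $\bs y\in\Omega$ has the form $t\bs 1+\lambda\bs e_i$
with $t\ge0$ and $0\le\lambda\le1$. Failure therefore requires
$z_1+z_2>2(n-1)$ or $\max_iz_i>n-1+k_n$. For large $n$,
\[
\alpha_n\le\tail\big(\sqrt2\,(n-1)\big)+2\tail(n-1+k_n)
\le3e^{-(n-1+k_n)^2/2}.
\]
In two dimensions $P\{R>x\}=e^{-x^2/2}$ for $x\ge0$. Thus, for every constant
$B$,
\[
\frac{\alpha_n}{n^{-1}P\{R>n+B\}}
\le3n\exp\Big\{-\tfrac12(k_n-1-B)(2n+k_n-1+B)\Big\}\longrightarrow0.
\]
So the lower bound in (\ref{printed}) is false here with $s=s^*$, and the radius
must be allowed to depend on $k_n$, as it does in (\ref{sharp}). Such a term is
present in the derivation in \cite[Appendix~E]{bln}, until the last line of the
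lower bound absorbs it into $O(1)$.

\section{Final Comments}\label{sec:final}

The optimality of CMC comes from the convexity of the safe set and the form of
the chi density. The network structure is needed only to locate $r_n$. We note
two consequences.

\begin{itemize}
\item Convex safe sets: The proof of Theorem~\ref{thm:cmc}(a) applies to any
union of open half-spaces, and hence to the complement of any closed convex
set, with the same constant $C$. This covers other cost vectors and, more
generally, the upper tail of the value of any minimization LP with a Gaussian
right-hand side and a feasible dual.

\item Relative error: The two bounds in (\ref{sharp}) have the same radius.
They give $T_n\le c^{-1}n^{(d-1)\beta}\alpha_n$, and so
$E[T_n^2(\bs\Psi)]/\alpha_n^2=O(n^{(d-1)\beta})$ when $k_n=o(n^\beta)$.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:ld}}\label{app:ld}

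\begin{proof}
A node attaining the minimum in $b_n$ gives the first inequality below. The
next two follow from (\ref{sandwich}) and the union bound, and the last from
the definition of $b_n$:
\[
\tail(b_n+k_n/\sigma_{\min})\le P\{\max_i(D_i-s_{n,i})>k_n\}
\le\alpha_n\le U_n\le d\,\tail(b_n).
\]
Both arguments of $\tail$ are asymptotic to $n^\beta s^*$, and
$\log\tail(r)\sim-r^2/2$ by (\ref{mills}).
\end{proof}

\section{Proof of Theorem~\ref{thm:is}}\label{app:is}

\begin{proof}
By construction $dQ/dP=M_n/U_n$, and by (\ref{sandwich}) we have $M_n\ge1$ on
the failure event. Hence $E_Q[Z_n]=\alpha_n$ and $0\le Z_n\le U_n$. For
$0<\epsilon<1$ it follows that
\[
E_Q[Z_n^2]/\alpha_n^{2-\epsilon}\le U_n/\alpha_n^{1-\epsilon}.
\]
By Theorem~\ref{thm:ld}, the right side equals
$\exp\{-(\epsilon(s^*)^2/2+o(1))n^{2\beta}\}$ and tends to $0$. On each
interval $0<n\le n_1$ it is bounded, since $U_n\le d$ and (\ref{positive})
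keeps $\alpha_n$ away from $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cmc}}\label{app:cmc}

\begin{proof}
(a) Since $k_n\ge0$, the point $\bs y=\bs 0$ never causes failure. By the
definition of $L_n$,
\begin{equation}\label{union}
\{L_n(\bs D)>k_n\}=\bigcup_{\bs y\in\Omega\setminus\{\bs 0\}}
\{\bs u_{\bs y}'\bs z>h_n(\bs y)\},\qquad
\bs u_{\bs y}=\frac{W'\bs y}{\|W'\bs y\|},\quad
h_n(\bs y)=\frac{k_n+\bs y'(\bs s_n-\bs\mu)}{\|W'\bs y\|}.
\end{equation}
Let $r_n=\max\{0,\inf_{\bs y}h_n(\bs y)\}$. Then, for every unit vector
$\bs\psi$,
\begin{equation}\label{two}
\alpha_n\ge\tail(r_n),\qquad T_n(\bs\psi)\le P\{R>r_n\}.
\end{equation}
The first bound holds because the event indexed by $\bs y$ has probability
$\tail(h_n(\bs y))$, and $\tail$ is continuous and decreasing. The second is
trivial if $r_n=0$. Otherwise, failure at $\bs z=R\bs\psi$ forces
$R\ge\bs u_{\bs y}'\bs z>h_n(\bs y)\ge r_n$ for some $\bs y$.

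Let $\xi$ be a standard normal variable and put
$C=\kappa\,(E|\xi|^{(d-1)/\epsilon})^{\epsilon}<\infty$. By (\ref{two}),
(\ref{chi}) and H\"older's inequality with exponents $1/\epsilon$ and
$1/(1-\epsilon)$,
\begin{equation}\label{holder}
T_n(\bs\psi)\le P\{R>r_n\}=\kappa\,E\big[\xi^{d-1}I\{\xi>r_n\}\big]
\le C\,\tail(r_n)^{1-\epsilon}\le C\alpha_n^{1-\epsilon}.
\end{equation}
Therefore $E[T_n^2(\bs\Psi)]\le C\alpha_n^{1-\epsilon}E[T_n(\bs\Psi)]
=C\alpha_n^{2-\epsilon}$.

\medskip
(b) Let $n$ be so large that $b_n\ge0$. For $\bs y\ge\bs 0$, the definition of
$b_n$ and the triangle inequality give
$\bs y'(\bs s_n-\bs\mu)\ge b_n\sum_iy_i\sigma_i\ge b_n\|W'\bs y\|$, so
$r_n\ge b_n$. Taking $\bs y=\bs e_i$ for a node attaining $b_n$ gives
$r_n\le b_n+k_n/\sigma_{\min}$. By (\ref{defs}),
\[
\eta_n:=r_n-n^\beta s^*=O(1+k_n)=o(n^\beta).
\]
The upper bound in (\ref{sharp}) is now the second bound in (\ref{two}). For
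the lower bound, (\ref{mills}) with $m=0$ and with $m=d-1$ gives
\[
\alpha_n\ge\tail(r_n)\sim\frac{P\{R>r_n\}}{\kappa\,r_n^{d-1}}
\sim\frac{P\{R>r_n\}\,n^{-(d-1)\beta}}{\kappa\,(s^*)^{d-1}},
\]
so we may take $c=1/(2\kappa(s^*)^{d-1})$.

\medskip
(c) If $k_n=O(1)$, then (\ref{sharp}) is (\ref{printed}) with $s=s^*$. For any
$k_n=o(n^\beta)$ and any $s>s^*$, put $\tilde\eta_n=r_n-n^\beta s=O(n^\beta)$.
The upper bound is unchanged. The lower bound follows from (\ref{sharp}), with
the $O(1)$ term equal to $0$, because $r_n\le n^\beta s$ for large $n$.
\end{proof}

\end{document}
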